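\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Short Convergence Proof for Flexible Gradient Tracking\\
via the Path Length of a Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Huang and Xu for FlexGT,
a stochastic gradient tracking method with several local updates and several
communications per round. The proof measures everything that happens inside a
round by one number, the length of the path followed by the iterates. This
length satisfies a scalar inequality that is solved by rearranging, which makes
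separate lemmas on client divergence, consensus error and tracking error within
a round unnecessary. We obtain the theorem with its original Lyapunov function,
stepsize range and noise constants, and with a smaller contraction factor.
\end{abstract}

\section{Introduction}

In many learning and control tasks, the data are held by devices that can talk
only to their neighbors. A common model is a network of $n$ nodes that
cooperate to solve
\begin{equation}\label{Prob}
\min_{x\in\mathbb{R}^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\quad
f_i(x):=\E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],
\end{equation}
where only node $i$ can sample from $\mathcal D_i$. Local updates
\cite{mcmahan,stich} and gossip \cite{lian} make stochastic gradient descent
cheaper in communication, but both introduce a bias when the distributions
$\mathcal D_i$ differ.

Gradient tracking corrects this bias. Pu and Nedi\'c \cite{pu} analyzed its
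stochastic version, and Koloskova \textit{et al.} \cite{koloskova} improved the
dependence on the graph. Nguyen \textit{et al.} \cite{nguyen} and Liu
\textit{et al.} \cite{liu} added local updates, and Berahas \textit{et al.}
\cite{berahas} varied the numbers of both local updates and communications for
exact gradients. For stochastic gradients, Huang and Xu \cite{huang} introduced
FlexGT, with $d_1$ communications and $d_2$ local updates per round. Their main
theorem says that a Lyapunov function contracts in every round, up to explicit
noise terms. Their analysis has two loops: three lemmas estimate errors inside a
round, and three more carry errors from one round to the next.

The later analyses that we know of concern other recursions. Huang
\textit{et al.} freeze the point at which gradients are sampled during a round
\cite{pareto}, or track an average over the round \cite{stgt}. Alghunaim
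\textit{et al.} \cite{spectral} give a compact baseline analysis of gradient
tracking without local updates. The closest in aim is Alghunaim \cite{onestep},
who removes the inner loop for networks that mix over a window of steps by
constructing a time-varying quadratic norm. However, for a window of length
$d_2$ and a fixed mixing rate, his strongly convex theorem asks for a stepsize
of order $\sqrt{\mu/L}/(d_2^2L)$, where $\mu$ and $L$ are the convexity and
smoothness constants, while \cite{huang} allows order $1/(d_2L)$.

This paper proves the theorem of \cite{huang} by a shorter route. Our
contributions are as follows: \textbf{i)} we replace the inner-loop lemmas by one
scalar inequality for the path length of a round, and use no function values,
change of variables or specially constructed norm; \textbf{ii)} we keep every
constant of the original statement, and show that the contraction factor can be
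taken to be $(1-\mu\gamma)^{d_2}$, where $\gamma$ is the stepsize. The
algorithm, the Lyapunov function and its coefficients are due to Huang and Xu.
Remark~\ref{Rem_credit} lists the other ideas that we borrow.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm and
$\|\cdot\|_2$ for the spectral norm. With $\one$ the vector of ones,
$\bJ=\one\one^T/n$ and $\bP=\bI-\bJ$ are complementary orthogonal projections.
For random $n\times p$ matrices we use the mean-square inner product and norm
\[
\langle A,B\rangle:=\tfrac1n\E[\operatorname{tr}(A^TB)],\qquad
|A|:=\langle A,A\rangle^{1/2}.
\]

\section{Problem Formulation and Algorithm}

Node $i$ holds an iterate $x_{i,t}$ and a tracking variable $y_{i,t}$, and draws
a sample $\xi_{i,t}$ at time $t$. The $i$th rows of
$X_t,Y_t,\nabla G_t,\nabla F_t\in\mathbb R^{n\times p}$ are $x_{i,t}$,
$y_{i,t}$, $\nabla f_i(x_{i,t};\xi_{i,t})$ and $\nabla f_i(x_{i,t})$,
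respectively. The assumptions are those of \cite{huang}, with the usual
independence of oracle calls written out.

\begin{Ass}\label{Ass_f}
(\textbf{Convexity and smoothness}) For some $0<\mu\le L$, all $f_i$ are
$\mu$-strongly convex and have $L$-Lipschitz gradients.
\end{Ass}

\begin{Ass}\label{Ass_noise}
(\textbf{Bounded variance}) The samples are independent across nodes and times.
For all $i$ and $x$, the vector $\nabla f_i(x;\xi_i)$ has mean $\nabla f_i(x)$
and $\E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{Ass}

\begin{Ass}\label{Ass_graph}
(\textbf{Graph connectivity}) The mixing matrix of the network satisfies
$W\one=\one$, $\one^TW=\one^T$ and $\rho_W:=\|W-\bJ\|_2^2<1$.
\end{Ass}

Given integers $d_1,d_2\ge1$, put
\[
M:=W^{d_1},\qquad \rho:=\rho_W^{d_1},\qquad \delta:=1-\rho .
\]
FlexGT starts from any $X_0\in\mathbb R^{n\times p}$ and $Y_0=\nabla G_0$, and
iterates
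\begin{equation}\label{Alg}
\begin{aligned}
X_{t+1}&=W_t(X_t-\gamma Y_t),\\
Y_{t+1}&=W_t(Y_t+\nabla G_{t+1}-\nabla G_t),
\end{aligned}
\end{equation}
where $W_t=M$ if $d_2$ divides $t+1$, and $W_t=\bI$ otherwise.

\begin{Rem}
Over one round, \eqref{Alg} is the recursion \cite[Eq.~(2)]{huang} on which the
original analysis is based. The last gradient of a round is sampled after
mixing. The pseudocode in \cite{huang} lists this sample before mixing, but the
theorem cannot be meant for that order. To see this, take $n=2$, $W=\bJ$,
$d_1=d_2=1$, $\sigma=0$, $f_1=x^2/2$ and $f_2=x^2$, and start so that
$X_0-\gamma Y_0=(1,-1)^T$. Sampling before mixing gives $X_1=0$ and
$Y_1=-\one/2$, so the function defined below has $V_1=0<V_2$.
\end{Rem}

\section{Main Results}

Let $x^*$ solve \eqref{Prob} and let $\bar x_t=\frac1n\sum_i x_{i,t}$. The
Lyapunov function of \cite{huang} adds the optimality gap, the consensus error
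and the tracking error:
\[
V_t:=\|\bar x_t-x^*\|^2+c_1\|\bP X_t\|^2+c_2\|\bP Y_t\|^2,
\]
with
\[
c_1=\frac{192\,d_2\gamma L}{n\delta},\qquad
c_2=\frac{9312\,d_2^3\gamma^3L}{n\delta^3}.
\]

\begin{Thm}\label{Thm_main}
Under Assumptions \ref{Ass_f}--\ref{Ass_graph}, let
\begin{equation}\label{Eq_step}
0<\gamma\le\frac1{d_2L}\min\Big\{\frac1{10},\
\frac{\delta}{37\rho^{1/4}},\ \frac{\delta^2}{153\sqrt\rho}\Big\},
\end{equation}
where the last two entries are $+\infty$ if $\rho=0$. For every $k\ge0$,
\begin{equation}\label{Eq_main}
\E[V_{d_2(k+1)}]\le q\,\E[V_{d_2k}]+\frac{d_2\gamma^2\sigma^2}{n}
+\frac{d_2^3\gamma^3L}{\delta^3}M_\sigma,
\end{equation}
where $M_\sigma:=(36\delta^3+3456\,\delta\rho+55872\rho)\sigma^2$ and
\begin{equation}\label{Eq_q}
q:=(1-\mu\gamma)^{d_2}\le
1-\min\Big\{\frac{\mu d_2\gamma}{4},\frac\delta8\Big\}.
\end{equation}
\end{Thm}

\begin{proof}
The proof is in Section~\ref{Sec_proof}.
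\end{proof}

\begin{Cor}
In the setting of Theorem~\ref{Thm_main},
\[
\E[V_{d_2k}]\le q^k\,\E[V_0]+\frac{2\gamma\sigma^2}{\mu n}
+\frac{2d_2^2\gamma^2L}{\mu\delta^3}M_\sigma .
\]
\end{Cor}

\begin{proof}
Iterate \eqref{Eq_main} and use $1-q\ge\mu d_2\gamma/2$, which is shown in
\eqref{Eq_rate} below.
\end{proof}

\begin{Rem}
Replacing $q$ in \eqref{Eq_main} by the right side of \eqref{Eq_q} gives
exactly \cite[Theorem~1]{huang}, with the constants of
\cite[Eqs.~(13) and (15)]{huang}.
\end{Rem}

\section{Convergence Analysis}

Fix the round from $t=d_2k$ to $t'=t+d_2$. From now on, $j$ ranges over
$t\le j<t'$. Put $h:=d_2\gamma$, $a:=hL$ and $s:=h\sigma$. All we need from
\eqref{Eq_step} is
\begin{equation}\label{Eq_a}
a\le1/10,\qquad a\sqrt\rho\le\delta^2/153 .
\end{equation}
With $X^*:=\one(x^*)^T$, the three errors at time $t$ are
\[
r:=|\bJ X_t-X^*|,\qquad u:=|\bP X_t|,\qquad v:=h|\bP Y_t|,
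\]
and $r',u',v'$ denote their values at time $t'$. Thus
\[
\E[V_t]=r^2+C_1u^2+C_2v^2,
\]
where $C_1:=192a/\delta$ and $C_2:=9312a/\delta^3$. Finally, define
\[
\ell:=\gamma\sum_j|Y_j|,\qquad w:=\gamma\sum_j|\bJ\nabla F_j| .
\]
Here $\ell$ is the \emph{path length} of the local updates, and $w$ is the
corresponding length for the averaged gradients. We bound $\ell$ in terms of
$w$, and the descent of the average iterate then pays for $w$.

\subsection{Key Lemmas}

All three lemmas assume the hypotheses of Theorem~\ref{Thm_main}. They are
proved in the Appendix.

\begin{Lem}[\textbf{Bounding path length}]\label{Lem_path}
\[
\ell^2\le4(v^2+w^2+2s^2).
\]
\end{Lem}

\begin{Lem}[\textbf{Bounding optimality gap}]\label{Lem_gap}
\[
r'^2\le q\,r^2-\frac{w^2}{3a}+2a(u+\ell)^2+\frac{d_2\gamma^2\sigma^2}{n}.
\]
\end{Lem}

\begin{Lem}[\textbf{Bounding network errors}]\label{Lem_net}
\begin{align*}
u'^2&\le\Big(1-\frac\delta2\Big)u^2+\frac{2\rho}{\delta}\ell^2,\\
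v'^2&\le\Big(1-\frac\delta2\Big)v^2+\frac{2\rho a^2}{\delta}(2u+\ell)^2
+5\rho s^2 .
\end{align*}
\end{Lem}

\subsection{Proof of Theorem~\ref{Thm_main}}\label{Sec_proof}

Add the three bounds of Lemmas \ref{Lem_gap} and \ref{Lem_net} with weights
$1,C_1,C_2$. By \eqref{Eq_a} and $2\cdot9312<153^2$, we have
$2\rho a^2C_2/\delta\le a$. Set $K:=4+384\rho/\delta^2$. The terms containing
$\ell$ then sum to at most
\begin{align*}
&2a(u+\ell)^2+a(2u+\ell)^2+384a\rho\,\ell^2/\delta^2\\
&\quad\le22a\,u^2+aK\ell^2\\
&\quad\le22a\,u^2+4aK\,v^2+4aK\,w^2+8aK\,s^2\\
&\quad\le\frac\delta4C_1u^2+\frac\delta4C_2v^2+\frac{w^2}{3a}+8aK\,s^2 .
\end{align*}
The first step uses $8u\ell\le16u^2+\ell^2$, and the second is
Lemma~\ref{Lem_path}. The third compares coefficients:
\begin{gather*}
22\le192/4,\qquad 4K\delta^2\le4\cdot388\le9312/4,\\
4a^2K\le16/100+1536/153^2<1/3 .
\end{gather*}
The terms in $w$ cancel, and we are left with
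\begin{equation}\label{Eq_sum}
\begin{aligned}
\E[V_{t'}]\le{}&q\,r^2+\Big(1-\frac\delta4\Big)(C_1u^2+C_2v^2)\\
&+\frac{d_2\gamma^2\sigma^2}{n}+(8aK+5\rho C_2)s^2 .
\end{aligned}
\end{equation}
The last term equals
\[
\frac{h^3L}{\delta^3}(32\delta^3+3072\,\delta\rho+46560\rho)\sigma^2
\le\frac{h^3L}{\delta^3}M_\sigma .
\]
Finally, \eqref{Eq_a} gives
$\mu h\le a=a\delta+a\rho\le\delta/10+\delta^2/153\le\delta/4$. Hence
\begin{equation}\label{Eq_rate}
1-\delta/4\le1-\mu h\le q\le e^{-\mu h}\le1-\mu h/2 .
\end{equation}
This proves \eqref{Eq_q} and turns \eqref{Eq_sum} into \eqref{Eq_main}.
\hfill$\blacksquare$

\begin{Rem}\label{Rem_credit}
The saving over \cite{huang} comes from summing norms over a round before
squaring them. There, Young's inequality is applied at every local step, and the
resulting recursions are unrolled and substituted into one another
\cite[Lemmas~4--7]{huang}. Here every displacement during the local updates is
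at most $\ell$ by definition, and $\ell$ is estimated once. Also,
Lemma~\ref{Lem_gap} removes the noise one step at a time. It therefore never
meets the cross terms between a sample and later gradients of the same round,
which are left out in \cite[Eq.~(28)]{huang}.

The individual tools are known. Stepwise descent of the average iterate is used
in \cite{stich}, and gradients are centered at $x^*$ in \cite{onestep,spectral}.
Keeping a negative term in the averaged local gradients is customary in nonconvex
analyses \cite{lian,xin}. The view of $Y_t-\nabla G_t$ as a correction held fixed
during a round comes from \cite{scaffold,liu}. Unsquared mean-square norms are
used for tracking errors in \cite{pan}, and a different self-bounding argument
for Local SGD appears in \cite{patel}.
\end{Rem}

\section{Conclusions}

We proved the convergence theorem of Huang and Xu, with all its constants, from
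one bound on the path length of a round, one descent inequality and the
contraction of the mixing step. Beyond the descent of the average, the local
updates enter only through their total length. It would be of interest to see
whether the same device shortens the analyses of the variants in
\cite{pareto,stgt}.

\appendix

\subsection{Supporting Facts}

\textbf{Gradients.} For $g=\nabla f_i(x)-\nabla f_i(y)$, strong convexity gives
$g^T(x-y)\ge\mu\|x-y\|^2$. The gradient of a convex $L$-smooth function is also
co-coercive, that is, $g^T(x-y)\ge\|g\|^2/L$ \cite[Theorem~2.1.5]{nesterov}.
Adding the two,
\begin{equation}\label{Eq_coco}
2g^T(x-y)\ge\mu\|x-y\|^2+\|g\|^2/L .
\end{equation}

\textbf{Mixing.} Since $W\bJ=\bJ W=\bJ$, we have $M\bJ=\bJ M=\bJ$ and
$\bP M=(W-\bJ)^{d_1}\bP$. Hence, for every $A$,
\begin{equation}\label{Eq_mix}
|\bP MA|\le\sqrt\rho\,|\bP A|,\qquad |MA|\le|A| .
\end{equation}
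Multiplying \eqref{Alg} by $\bJ$ and using $Y_0=\nabla G_0$ shows that
$\bJ Y_m=\bJ\nabla G_m$ at every time $m$.

\textbf{Noise.} Let $N_m:=\nabla G_m-\nabla F_m$, and let $\mathcal F_m$ be
generated by the samples drawn before time $m$. Then $X_m$ is
$\mathcal F_m$-measurable. Given $\mathcal F_m$, the rows of $N_m$ are
independent and centered, so
\begin{equation}\label{Eq_noise}
|N_m|\le\sigma,\quad |\bJ N_m|^2\le\sigma^2/n,\quad \langle A,QN_m\rangle=0
\end{equation}
for every deterministic $n\times n$ matrix $Q$ and every square-integrable
$\mathcal F_m$-measurable $A$. Since the gradients are Lipschitz and the noise
has finite variance, all iterates are square-integrable. In particular,
$\ell<\infty$.

\subsection{Proofs of the Key Lemmas}

Within the round, $X_j=X_t-\gamma\sum_{t\le m<j}Y_m$. The triangle inequality
therefore gives
\begin{equation}\label{Eq_drift}
|X_j-X_t|\le\ell,\qquad |\bP X_j|\le u+\ell .
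\end{equation}

\subsubsection{Proof of Lemma~\ref{Lem_path}}
By \eqref{Alg} and $\bJ Y_t=\bJ\nabla G_t$, we have
$Y_j=\nabla G_j+\bP(Y_t-\nabla G_t)$, that is,
\[
Y_j=\bP Y_t+\bJ\nabla F_j+\bP(\nabla F_j-\nabla F_t)+(N_j-\bP N_t).
\]
The third term has norm at most $L\ell$ by \eqref{Eq_drift}. The fourth has norm
at most $\sqrt2\,\sigma$, because its two parts are orthogonal for $j>t$ and it
equals $\bJ N_t$ for $j=t$. Take norms, multiply by $\gamma$ and sum over $j$:
\[
\ell\le v+w+a\ell+\sqrt2\,s .
\]
Since $a\le1/10$, we get $\ell\le\frac{10}9(v+w+\sqrt2\,s)$. The Cauchy--Schwarz
inequality and $3(10/9)^2<4$ give the claim. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{Lem_gap}}
Write $r_m:=|\bJ X_m-X^*|$. For a given $j$, let $Z:=X_j-X^*$ and let $D$ have
rows $\nabla f_i(x_{i,j})-\nabla f_i(x^*)$. Since $\nabla f(x^*)=0$, we have
$\bJ D=\bJ\nabla F_j$, and so
\begin{equation}\label{Eq_mean}
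\bJ X_{j+1}-X^*=\bJ Z-\gamma\bJ D-\gamma\bJ N_j .
\end{equation}
By \eqref{Eq_coco}, \eqref{Eq_drift} and Young's inequality,
\begin{align*}
2\langle\bJ Z,\bJ D\rangle
&=2\langle Z,D\rangle-2\langle\bP X_j,D\rangle\\
&\ge\mu|Z|^2+|D|^2/L-2(u+\ell)|D|\\
&\ge\mu r_j^2+|\bJ D|^2/(2L)-2L(u+\ell)^2 .
\end{align*}
Take the squared norm of \eqref{Eq_mean}, and use \eqref{Eq_noise} and
$\gamma^2\le\gamma/(10L)$:
\begin{align*}
r_{j+1}^2\le{}&(1-\mu\gamma)r_j^2-\frac{2\gamma}{5L}|\bJ\nabla F_j|^2\\
&+2\gamma L(u+\ell)^2+\gamma^2\sigma^2/n .
\end{align*}
Now chain these $d_2$ inequalities. The weights $(1-\mu\gamma)^m$, $0\le m<d_2$,
lie between $1-a\ge9/10$ and $1$. The claim follows because
$\frac9{10}\cdot\frac25>\frac13$ and, by Cauchy--Schwarz,
$\frac\gamma L\sum_j|\bJ\nabla F_j|^2\ge w^2/a$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{Lem_net}}
Convexity of the square, with weights $(1\pm\rho)/2$, gives for real $x,y$
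\begin{equation}\label{Eq_young}
\rho(x+y)^2\le\frac{2\rho}{1+\rho}x^2+\frac{2\rho}{\delta}y^2 ,
\end{equation}
and here $2\rho/(1+\rho)=1-\delta/(1+\rho)\le1-\delta/2$.

We have $X_{t'}=M(X_t-S)$, where $S:=\gamma\sum_jY_j$ satisfies $|S|\le\ell$. By
\eqref{Eq_mix}, $u'^2\le\rho(u+\ell)^2$, and \eqref{Eq_young} gives the first
claim.

Next, $X_{t'}-X_t=(M-\bI)\bP X_t-MS$ has norm at most $2u+\ell$, and
\[
Y_{t'}=M(Y_t-N_t+\nabla F_{t'}-\nabla F_t)+MN_{t'} .
\]
The first summand is $\mathcal F_{t'}$-measurable, so \eqref{Eq_mix},
\eqref{Eq_noise} and smoothness yield
\begin{equation}\label{Eq_v}
v'^2\le\rho\big(h|\bP(Y_t-N_t)|+a(2u+\ell)\big)^2+\rho s^2 .
\end{equation}
In the same way, $Y_t=B+QN_t$ with $B$ being $\mathcal F_t$-measurable, where
$Q=M$ if $k\ge1$ and $Q=\bI$ if $k=0$. By orthogonality, $|\bP B|\le|\bP Y_t|$
and
\begin{align*}
h^2|\bP(Y_t-N_t)|^2&=h^2|\bP B|^2+h^2|\bP(Q-\bI)N_t|^2\\
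&\le v^2+(1+\sqrt\rho)^2s^2\\
&\le v^2+2(1+\rho)s^2 .
\end{align*}
Applying \eqref{Eq_young} to \eqref{Eq_v} and inserting this bound gives the
second claim, with noise term $4\rho s^2+\rho s^2$. \hfill$\blacksquare$

\end{document}
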